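# Finite Switching Is Not a Borel Property of Two-Cone Conewise Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete-time conewise linear system (CLS) is *finitely switching* if each of its solutions changes cone finitely many times. The available certificates for this property bound the number of switches uniformly. We ask whether such a bound must exist and, if not, whether some other criterion characterizes finite switching. We study continuous two-cone systems $x_{t+1}=Ax_t+B\max\{0,Kx_t\}$ with invertible modes. We first give a third-order system that is finitely switching but admits no uniform bound. We then prove that, in every sufficiently large dimension, there is a segment of such systems, along which one entry of $A$ varies, whose finitely switching members form a non-Borel set. In the same dimensions, finite switching is $\Pi^1_1$-complete for rational data. Both results hold even when the two modes are Euclidean contractions.

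**Index Terms.** Conewise linear systems, number of switches, linear complementarity, undecidability, coanalytic sets.

## I. Introduction

A CLS follows one linear map on each cone of a polyhedral partition of the state space. In continuous time, continuity of the vector field excludes infinitely many switches on a bounded interval [2]. Daafouz, Lohéac, Morărescu and Postoyan [1] study the discrete-time CLS whose solutions switch finitely many times over the whole time axis. They show that stability then reduces to a question about the individual modes, and apply this to a rectified linear quadratic regulator for insulin infusion. Their stability theorem assumes only that each solution switches finitely often, whereas their tests establish a bound common to all solutions.

This paper examines the gap between the two properties. We show that it is nonempty for two cones in dimension three. We then show that no refinement of the tests can close it in general. In a fixed, large dimension, no countable Boolean combination of inequalities between continuous functions of the matrices is equivalent to finite switching.

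Earlier lower bounds concern other properties or richer classes of maps. Stability is NP-hard for two half-spaces [3], and undecidable for saturated linear systems and for continuous piecewise affine maps with arbitrarily many pieces [4]. Mortality of piecewise affine maps on the integers is $\Pi^0_2$-complete [5]. More recently, ultimate positivity of a given orbit was shown to be undecidable for polynomial maps [6]. A single rectifier with delayed feedback was also shown to simulate circuits, from prepared initial data and over a finite horizon [7]. Our result combines a single rectifier, a fixed dimension and all real initial conditions, and it lies beyond the arithmetical hierarchy. Non-Borel sets do occur in the dynamics of continuous maps, see e.g. [8]. We know of no earlier example among the parameters of a CLS.

Several ingredients are borrowed. Orbits near a homoclinic tangency are classically described by inequalities between successive passage times [9]; see [10] for the piecewise linear analogue. High undecidability through recurrence appears in [11] and, for clocks, in [12]. The arithmetic coding of counters follows [13]. Delays with distinct sums are used in [7], and comparison of exponents through a dominant term in [6]. The main work here is to impose exact relations between passage times with one switching hyperplane, while showing that every other solution stops switching.

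Section II presents the example and states the problem, and Section III gives the main result. Section IV introduces an auxiliary model of computation. Section V realizes it by a CLS, which is analyzed in Section VI. Section VII concludes. Two proofs are given in the appendix.

**Notations.** We write $\mathbb N^\star=\mathbb N\setminus\{0\}$ and $\mathbf 1=(1,1,1)^\top$. The bracket $[\,\cdot\,]$ equals $1$ if the enclosed statement holds and $0$ otherwise. Vector inequalities are entrywise, and $(N*u)_t=\sum_kN_ku_{t-k}$. Finite sequences of natural numbers are identified with natural numbers through a primitive recursive bijection. A *tree* is a set of such sequences that is closed under prefixes. It is *well-founded* if it has no infinite branch.

## II. Motivation and problem formulation

### A. Two-cone systems

We consider
$$x_{t+1}=Ax_t+Bu_t,\qquad u_t=\max\{0,y_t\},\qquad y_t=Kx_t,\tag{1}$$
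with $x_t\in\mathbb R^n$ and scalar $u_t$. We set $d_t=u_t-y_t$, so that $u_t,d_t\ge0$, $u_td_t=0$ and $u_t+d_t=|y_t|$.

The modes are $A+BK$ and $A$. The number of switches $\varsigma(x)$ of [1, Definition 1] is the number of sign changes of $(y_t)$ once zeros are deleted. System (1) is *finitely switching* if $\varsigma(x)<\infty$ for all $x$, and *boundedly switching* if $\sup_x\varsigma(x)<\infty$.

The triple $(A,B,K)$ is *admissible* if both modes are invertible and have Euclidean norm at most $1/2$. The continuity and invertibility assumptions of [1] then hold, and the origin is globally exponentially stable. Multiplying $(A,B)$ by $\gamma>0$ multiplies $x_t$ by $\gamma^t$ and preserves $\varsigma$. Hence the norm condition can always be met by scaling.

### B. A third-order example

**Proposition 1.** *The system*
$$\chi_{t+1}=100(\chi_t-u_t),\quad \eta_{t+1}=\tfrac14\eta_t+\tfrac12u_t,\quad z_{t+1}=z_t,\quad y_t=\tfrac1{99}(100\chi_t+\eta_t-z_t)$$
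*has invertible modes and is finitely switching, but it is not boundedly switching.*

*Proof.* Invertibility follows from $1+KA^{-1}B=1/99$. Every solution satisfies
$$u_t+\chi_{t+1}+\eta_t+99d_t=z.\tag{2}$$

Suppose that a solution switches infinitely often. If $\chi$ ever becomes negative, then $\eta$ stays bounded and $y_t\to-\infty$. So $\chi_t\ge0$, and hence $u_t\le\chi_t$, for all $t$. Call $t$ an *end time* if $u_t>0=u_{t+1}$. If exactly $g$ zeros of $u$ follow $t$, then (2) gives $100^g\chi_{t+1}\le z-\eta_{t+g}$.

Assume $z\le0$. At an end time, (2) yields
$$100\chi_{t+1}\le z-\eta_{t+1}=\tfrac34z-\tfrac14(z-\eta_t)+\tfrac12\chi_{t+1}<\tfrac12\chi_{t+1},$$
which is impossible. By homogeneity we may thus take $z=1$.

We have $4^{-t}\eta_0\le\eta_t\le1$. At late end times, $\chi_{t+1}\le1/50$, so $\eta_{t+1}=\frac12-\frac14\eta_t-\frac12\chi_{t+1}\ge\frac15$. In particular, $\eta>0$ and $\chi\le1$ eventually. Comparing (2) at $t-1$ and at a late end time $t$ gives
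$$100^{-g}\ge\chi_{t+1}\ge u_{t-1}+\eta_{t-1}-\eta_t\ge\eta_t .$$
If $u_{t-2}>0$, then (2) gives $u_{t-2}+u_{t-1}+\eta_{t-2}\ge0.99$, so $\eta_t\ge0.99/16$, a contradiction. The preceding end time is therefore at least $t-g'-2$, where $g'$ is the length of the preceding gap. It follows that $100^{-g}\ge\eta_t\ge4^{-g'}/20$, which forces $g<g'$. The gaps cannot decrease forever, so the system is finitely switching.

Now let $N_0=1$, and $N_k=2\cdot4^{-k}$, $N_{-k}=100^{1-k}$ for $k\ge1$. Take $0=T_0<\dots<T_p$ with $T_k-T_{k-1}=4^{p+2-k}$. By diagonal dominance, there is a sequence $u$ supported on these times such that $N*u=1$ and $|u-1|\le1/100$ there. Set
$$z=1,\qquad \chi_t=\sum_{k\ge0}100^{-k}u_{t+k},\qquad \eta_t=\sum_{k\ge1}N_ku_{t-k},\qquad 99d=1-N*u.$$
If $t$ is neither some $T_k$ nor some $T_k-1$, then $(N*u)_t\le1.01(\frac23+\frac1{99})<1$. For $1\le k<p$ and $\ell=T_{k+1}-T_k$,
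$$99d_{T_k-1}=(N*u)_{T_k}-(N*u)_{T_k-1}\ge98\cdot100^{-\ell}-9\cdot256^{-\ell}>0 .$$
These sequences therefore solve the system for $0\le t<T_p-1$, with at least $2p-2$ switches. ∎

### C. Problem statement

In this example, switching stops because an integer, the length of the gap, decreases. The proof is a termination argument, and it gives no uniform bound. We ask how complicated such an argument may have to be.

We use two classical facts.

- **(F1)** The well-founded trees form a complete coanalytic subset of the compact space of trees. In particular, this subset is not Borel [16, §§27, 32].
- **(F2)** There are trees $\mathcal T_e$, $e\in\mathbb N$, such that the relation $\sigma\in\mathcal T_e$ is primitive recursive and $\{e:\mathcal T_e\text{ is well-founded}\}$ is $\Pi^1_1$-complete [15, Ch. 16]. We may assume that $\mathcal T_0$ contains all sequences.

## III. Main result

**Theorem 1.** *There is an integer $n^\star$ such that the following hold for each $n\ge n^\star$.*

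1. *There is a segment of admissible triples in dimension $n$, with rational endpoints, along which only one entry of $A$ varies, and whose finitely switching points form a complete coanalytic, hence non-Borel, set.*
2. *Finite switching of admissible rational triples in dimension $n$ is $\Pi^1_1$-complete under many-one reductions.*

The proof occupies Sections IV–VI. Its main consequence is as follows.

**Corollary 1.** *Let $n\ge n^\star$. Any Borel sufficient condition for finite switching misses uncountably many finitely switching points of the segment. Any arithmetical sufficient condition misses infinitely many finitely switching admissible rational triples.*

*Proof.* Otherwise the sets in Theorem 1 would be Borel and arithmetical, respectively. ∎

Bounded switching is one such condition. Indeed, for fixed $p$ and $T$, the triples that have a solution with more than $p$ switches before time $T$ form an open semialgebraic set. Bounded switching is thus $F_\sigma$, and $\Sigma^0_2$ for rational data. The corollary also covers every sound family of finite certificates that an algorithm can check.

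By contrast, global exponential stability of (1) is open and semidecidable, since it holds if and only if $\max_{|x_0|=1}|x_T|<1$ for some $T$. The hypothesis of the stability theorem of [1] is therefore strictly harder to recognize than stability itself.

**Remark 1.** Every admissible triple is a rectified LQR loop of the kind that motivates [1]. For small $\varrho>0$, the stage cost $(u-Kx)^2+\varrho(|x|^2-|Ax+Bu|^2)$ is positive definite. Its unconstrained value function is $\varrho|x|^2$, and its optimal gain is $K$. The pairs $(A,B)$ built below are stabilizable but not controllable.

## IV. Lag programs

A *lag program* is a finite directed graph whose vertices are called instructions. A *run* is an infinite path $a_0\to a_1\to\cdots$ together with numbers $v_k\in\frac12\mathbb N^\star$. With
$$X_j=v_k+\dots+v_{k-j+1},$$
the constraint attached to $a=a_k$ must hold for all large $k$. There are three kinds of instructions.

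- A *test* has a type $(i_a,j_a)\in\{(1,2),(1,3),(2,3)\}$ and rational constants $r_a>1$ and $c_a$. It requires $X_{i_a}\in\mathbb N$ and $X_{j_a}=r_aX_{i_a}+c_a$.
- A *query* has type $(1,2)$, $c_a=0$, and a real parameter $r_a=r\in[4/3,3/2]$ common to all queries. It requires $X_1\in\mathbb N$ and $|X_2-rX_1|\le1/100$.
- A *guess* requires nothing. We set $j_a=2$ for it.

Each instruction has a *level* in $\mathbb Z/4\mathbb Z$, which increases by one along every edge. Every successor of a guess or a query is a test of type $(1,3)$.

Given an integer $C_0\ge2$, a run is *regular* if $v_k\in\mathbb N$, $v_k\to\infty$, $v_{k+1}\ge v_k/C_0$ for large $k$, and $X_2-rX_1\to0$ along the queries.

**Lemma 1.** *There are an integer $C_0$ and lag programs indexed by $e\in\mathbb N$ and a tree $\mathcal U$ with the following properties.*

1. *The graph, the kinds, the types and the constants $c_a$ are fixed. The constants $r_a$ of the tests are computable from $e$. The parameter $r$ is a continuous function of $\mathcal U$, equal to $3/2$ when $\mathcal U$ contains all sequences.*
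2. *If the program has a run, then $\mathcal T_e\cap\mathcal U$ has an infinite branch.*
3. *If $\mathcal T_e\cap\mathcal U$ has an infinite branch, then the program has a regular run.*

The proof is in Appendix A.

## V. From a lag program to a two-cone CLS

We design system (1) through a two-sided kernel $N$, as in Proposition 1. Solutions that keep switching will consist of clusters of three pulses, at times $T$, $T+4$ and $T+8$. Each cluster is possible only if three inequalities hold. The first controls the lag since the previous cluster, which encodes a pair $(a_k,v_k)$. The other two impose the constraint of $a_k$.

### A. Coding the instructions

Number the instructions $1,\dots,J$, and give $a$ the *label* $4^a+1$. The *code* of a list of one, two or three instructions is the sum of their labels. It lies in $[5,Q)$, where $Q=4^{J+1}$, and it determines the list up to order. Because of the levels, it is the code of at most one path. The *length* of a path is its number of vertices.

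Fix an integer $\underline v\ge1+\max|c_a|$. Let $D$ be a multiple of $6$ and of the denominators of the constants of all tests. Define
$$\omega=100^{-(J+1)D},\qquad \Omega=\omega^{2Q},\qquad \mu=\omega^{1/21},\qquad \tau_a=100^{-a},$$
$$P=21Q,\qquad L=2\underline vP,\qquad \theta=\frac{\omega^{Q+2}}{20P^2},\qquad \rho=\theta^{-4C_0^3}.$$

Write $m\in\mathbb N$ as $m=2QX+b$, with $X\in\frac12\mathbb N$ and $0\le b<Q$. The *term* $\beta(m)\in\mathbb R^2$ is given by the following table.

| $b$ is the code of | $\beta(m)$ | name |
|---|---|---|
| a path of length $i_a$ ending at a test or query $a$ | $(-1)^{2X}\tau_a\Omega^{r_aX+c_a}\,(2,-1)$ | fast |
| a path of length $j_a$ ending at $a$ | $\tau_a\Omega^X(-1,2)$ | slow |
| a single guess | $\Omega^X(1,0)$ | mask |
| any other path of length $<j_a$ ending at $a$ | $0$ | zero |
| none of these | $\Omega^X(-1,-1)$ | default |

In the first two rows, $a$ is the *owner* of the term. The *size* of a term is the absolute value of its scalar factor. Except for the fast term of a query, every nonzero size is a power of $100$. Modulo $J+1$, its exponent is $-a$ if the owner is $a$, and $0$ if there is no owner. Note also that $|\beta(m)|_\infty\le2\Omega^{X-\underline v+1}$.

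Call $m$ *good* if $b$ is a label and $X\ge\underline v$. Good integers are odd. Set $\beta_0(m)=\omega^m$ if $m$ is good, and $\beta_0(m)=-\omega^m$ otherwise. Set also $(\beta_1,\beta_2)(m)=\Omega^{\underline v}\beta(m)$, so that $|\beta_1(m)|,|\beta_2(m)|\le\omega^m/4$.

### B. The kernel

Write $k\ge1$ as $k=21m+o$ with $-8\le o\le12$. We call $m$ the *block* and $o$ the *offset* of $k$. Then $\omega\mu^k\le\omega^m\le\mu^k/\omega$. Congruences on $m$ are modulo $Q$.

Let $G^{\rm st}$ be the sequence tending to $0$ such that $G^{\rm st}_k-G^{\rm st}_{k+1}$ equals $\omega^m$ when $o\ge9$ or $m\equiv0,1$, and equals $0$ otherwise. For $m\not\equiv0,1$, it is constant on the offsets $-8,\dots,9$ of block $m$.

Let $G^{\rm b}_k$ equal $\beta_0(m)$, $\beta_1(m)$, $\beta_2(m)$ at the offsets $-7$, $-3$, $9$, respectively. Let it equal $\omega^m$ at the offsets $-5,-1,3,7$, and $0$ elsewhere. Define
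$$G_k=G^{\rm st}_k+\theta G^{\rm b}_k\quad(k\ge17),\qquad G_k=-\frac{(-\rho)^{k+4}}{1+\rho}\quad(k\le0).$$
With $\Gamma_k=G_{k+1}-G_k$, we have $\Gamma_k=(-\rho)^{k+4}$ for $k<0$. The values $G_1,\dots,G_{16}$ are determined by
$$\Gamma_0=-1-\rho^{-4},\quad \Gamma_4=\rho^{-4},\quad \Gamma_8=1,\quad \Gamma_k=-\rho^3\ \text{ for the other }k\in[2,16].$$

Each block contains at most seven nonzero values of $G^{\rm b}$. Hence
$$\sum_{k\ge16\text{ in blocks}\ \ge m}\max\{\Gamma_k,0\}\le8\theta\omega^m,\qquad \sum_{k\ne1}\max\{\Gamma_k,0\}\le2\rho^2.\tag{3}$$

We next split $G$ on $k\ge1$. Let $G^{\rm s}$ be obtained from $G^{\rm st}+\theta G^{\rm b}$ by deleting the fast terms and dropping the condition $X\ge\underline v$ from the definition of $\beta_0$. Let $G^a$ be the contribution of the fast terms owned by $a$, with all queries grouped into one sequence. Then
$$G^{\rm s}>0,\qquad G^{\rm s}_{k+P}=\omega^QG^{\rm s}_k,\qquad G^a_{k+P}=-\omega^{Qr_a}G^a_k.$$
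The difference $G-G^{\rm s}-\sum_aG^a$ is supported on $[1,16]$ and on the points of $[1,L]$ with offset $-7$.

Let $\nu>0$ be rational, and put $\epsilon=\nu^2$ and $\lambda=\nu^{-3}$. Let $G^{\rm c}$ equal the above difference on $[1,L]$, up to three adjustments made in Section V-D. Extend it by $G^{\rm c}_{k+L}=-\nu G^{\rm c}_k$.

**Convention.** The constants in $O(\cdot)$ are computable from $e$. They do not depend on $\nu$, $r$, time or the solution. We write $O_x$ when the constant may depend on the solution and on $\nu$. We take $\nu<\mu^L$ small enough for the finitely many estimates below. Such a $\nu$ can be computed from $e$.

### C. The system

Let $(h_k)_{k\ge1}$ satisfy $h_{k+p}=\kappa h_k$ with $\kappa\ne0$. The *filter* of $h$ has state $\zeta\in\mathbb R^p$, output $w=\zeta_1$, and dynamics
$$\zeta_i^+=\zeta_{i+1}+h_iu\quad(i<p),\qquad \zeta_p^+=\kappa\zeta_1+h_pu.$$
Its state matrix is invertible, its impulse response is $h$, and
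$$w_{t+p}-\kappa w_t=\sum_{k=1}^ph_ku_{t+p-k}.\tag{4}$$

Let $w^{\rm s}$, $w^a$, $w^{\rm c}$ be the outputs of the filters of $\epsilon G^{\rm s}$, $\epsilon G^a$, $\epsilon G^{\rm c}$. Let $w^0$ be the output of the filter with $p=P$, $\kappa=-\nu^3$ and $(h_1,\dots,h_P)=(1,0,\dots,0)$. Our system consists of these filters and
$$z_{t+1}=z_t,\qquad \chi_{t+1}=\lambda(\chi_t-2u_t),\qquad \xi_{t+1}=-\rho(\xi_t-u_t),$$
$$y_t=\chi_t-\varphi_t,\qquad \varphi_t=z+\epsilon G_0\xi_t+w^{\rm s}_t+\sum_aw^a_t+w^{\rm c}_t-w^0_t.\tag{5}$$

The matrix $A$ is invertible. In $KA^{-1}B$, the state $\chi$ contributes $-2$, the state $\xi$ contributes $O(\epsilon)$, and each filter contributes $\pm h_p/\kappa=O(\nu)$. Thus $1+KA^{-1}B\neq0$, and $A+BK$ is invertible too.

When $u$, $\chi$ and $\xi$ are bounded,
$$\chi_t=2\sum_{k\ge0}\lambda^{-k}u_{t+k},\qquad \xi_t=\sum_{k\ge0}(-\rho)^{-k}u_{t+k}.\tag{6}$$
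Setting $u_s=0$ for $s<0$, we can then rewrite (5) as
$$d_t+(N*u)_t=z+f_t,\qquad N_k=[k\in\{0,1\}]-\epsilon G_k+E_k.\tag{7}$$
Here $f_t=O_x(\mu^t)$ is the free response of the filters. The error $E$ collects $2\lambda^k$ for $k<0$, the adjustments, and the tails of the filters of $w^0$ and $w^{\rm c}$.

Let $\varpi_k=\mu^k$ for $k\ge0$ and $\varpi_k=\rho^k$ for $k<0$. Then $G_k=O(\varpi_k)$ and $E_k=O(\nu\epsilon\varpi_k)$. For $k\ge1$, we have $E_k=0$ unless $m\equiv0,1$ or $o=-7$. An equivalent form of (7) is
$$|y_t|+u_{t-1}=z+f_t+\big((\epsilon G-E)*u\big)_t.\tag{8}$$

### D. Making a cluster exactly critical

Let $\mathbf N_k=(N_k,N_{k+4},N_{k+8})^\top$, with components indexed by $0,1,2$. Define the matrices
$$\mathcal N_0=(\mathbf N_0,\mathbf N_{-4},\mathbf N_{-8}),\qquad \mathcal N_1=(\mathbf N_1,\mathbf N_{-3},\mathbf N_{-7}),\qquad R=\mathcal N_1\mathcal N_0^{-1}.$$
All three equal $I+O(\epsilon)$.

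We have $\mathcal N_0-\mathcal N_1=\epsilon(\Gamma_{4(i-j)})_{i,j}+O(\nu\epsilon)$, and the rows of $(\Gamma_{4(i-j)})_{i,j}$ sum to zero. Hence $R\mathbf 1=\mathbf 1+O(\nu\epsilon)$. The equation $R\mathbf 1=\mathbf 1$ is a triangular linear system in $N_1,N_5,N_9$, none of which occurs in $\mathcal N_0$. We solve it by adjusting $G^{\rm c}_1,G^{\rm c}_5,G^{\rm c}_9$ by rational amounts of order $O(\nu)$.

Put $\Psi(k)=R\mathbf N_k-\mathbf N_{k+1}$. Suppose that (7) holds and $d_T=d_{T+4}=d_{T+8}=0$. Since $R\mathbf 1=\mathbf 1$, we can eliminate $z$ and obtain
$$(d_{T+1},d_{T+5},d_{T+9})^\top=\sum_s\Psi(T-s)\,u_s+O_x(\mu^T).\tag{9}$$

**Lemma 2.** *The following hold.*

1. *$\Psi(0)=\Psi(-4)=\Psi(-8)=0$, and $\Psi(-1),\Psi(-5),\Psi(-9)<0$.*
2. *For $k\ge16$ or $k\le-25$, $\Psi_i(k)=\epsilon\Gamma_{k+4i}+O(\nu\epsilon\varpi_k)$.*
3. *For $m\ge2$ and $j\in\{0,1,2\}$, $\Psi(21m-4j-1)<0$. If $m\equiv0,1$, then also $\Psi(21m-4j)<0$.*
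4. *For $m\not\equiv0,1$, with the $\beta_i$ evaluated at $m$,*
$$\Psi(21m)=\epsilon\theta\begin{pmatrix}0\\0\\\beta_2\end{pmatrix},\quad \Psi(21m-4)=\epsilon\theta\begin{pmatrix}\beta_1\\0\\0\end{pmatrix},\quad \Psi(21m-8)=\epsilon\theta\begin{pmatrix}\beta_0+O(\nu\omega^m)\\\beta_1\\0\end{pmatrix}.$$

*Proof.* The equalities in item 1 restate the definition of $R$. For the other values of $k$ in items 1–3, we have $\mathbf N_k=O(\epsilon\varpi_k)$, so
$$\Psi_i(k)=-[k+4i=-1]+\epsilon\Gamma_{k+4i}+O(\nu\epsilon\varpi_k).$$
This gives item 2. It also gives item 1, because $\Gamma_{-9},\Gamma_{-5},\Gamma_{-1},\Gamma_3,\Gamma_7<0$.

For item 3, note that $\Gamma_{21m+o}\le-\theta\omega^m$ for $o\in\{-9,-5,-1,3,7\}$. When $m\equiv0,1$, we have $\Gamma\le-\omega^m/2$ throughout block $m$.

In item 4, each vector $\mathbf N_{21m-4j}$ equals $-\epsilon G^{\rm st}_{21m}\mathbf 1$ exactly, so $R$ fixes it. The formulas follow from the values of $G^{\rm b}$ and $E$ at the offsets $-7,-3,1,5,9$. ∎

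## VI. Solutions with infinitely many switches

### A. Reduction to clusters

**Lemma 3.** *A solution with infinitely many switches has $\chi_t\ge0$ for all $t$, is bounded, and has $z>0$.*

*Proof.* Suppose that $\chi$ becomes negative. From then on, $\chi_{t+1}\le\lambda\chi_t$ and $u_t\le|\varphi_t|$. The other coordinates thus grow at a rate bounded independently of $\nu$, hence more slowly than $\lambda^t$. So $y_t\to-\infty$, a contradiction.

Consequently,
$$\varphi_t-|y_t|=\chi_{t+1}/\lambda\ge0.\tag{10}$$
Let $\hat u_t=\max_{s\le t}u_s$. We use $\rho\xi_t+\xi_{t+1}=\rho u_t$, the sign $G_0<0$, and the fact that $u_{t-1}$ enters $\varphi_t$ through $-w^0_t$ with a negative sign. These give
$$\rho u_t\le\rho\varphi_t+\varphi_{t+1}\le O_x(1)+O(\epsilon)\hat u_t.$$
Hence $u$ and $\varphi$ are bounded. So are the filter states, and then $y$, $\chi$ and $\xi$.

Equation (8) therefore applies, and gives $(1-O(\epsilon))\limsup u_t\le z$. Thus $z\ge0$. The case $z=0$ is excluded in Appendix B. ∎

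We normalize $z=1$. A time $t$ is a *pulse* if $u_{t-1}=0<u_t$, and $\mathcal P$ denotes the set of pulses. We freely move the time origin forward, which changes only $f$.

**Lemma 4.** *Consider a solution with infinitely many switches. After moving the time origin,*
$$\mathcal P=\bigcup_k\{T_k,T_k+4,T_k+8\},\qquad \ell_k:=T_k-T_{k-1}\ge25.$$
*Moreover, $u=1+O(\epsilon)$ on $\mathcal P$, $u=O(\epsilon)$ on $\mathcal P+1$, and $u=0$ elsewhere.*

*Proof.* We may assume $u\le2$. By (8), $|y_t|+u_{t-1}=1+O(\epsilon)$ for large $t$. Subtracting (8) at $t$ from (8) at $t+1$ gives, whenever $u_t>0$ and $t$ is large,
$$0\le|y_{t+1}|=u_{t-1}+\epsilon(\Gamma*u)_t+O(\nu\epsilon).\tag{11}$$

At a late pulse $t$, we get $u_t=1+O(\epsilon)$ and, by (3), $u_{t+1}\le\epsilon(4\rho^2+O(\nu))$. If $u_{t+2}>0$, then (11) at $t+2$ gives $0\le8\rho^2-\rho^3+O(\nu)$, which is false. This proves the statements about $u$.

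At a late pulse, (11) now yields $\sum_{s\in\mathcal P}\Gamma_{t-s}\ge-O(\nu)$. By (3), no term of this sum with $t-s\in[2,16]$ can equal $-\rho^3$. So two distinct pulses at distance at most $16$ are at distance $4$ or $8$. The pulses therefore form groups, each contained in a set $\{T,T+4,T+8\}$, and distinct groups are more than $16$ apart.

The same sum is then at most $-\frac12+[t+4\in\mathcal P]+[t-8\in\mathcal P]$. Applying this to the first and to the last pulse of a group shows that each group has all three elements. ∎

### B. From solutions to runs

**Proposition 2.** *If some solution of (5) switches infinitely often, then the lag program has a run.*

*Proof.* We apply (9) at $T=T_k$ for large $k$. Its left-hand side is nonnegative. By Lemma 2, the current cluster contributes at most $0$. The later clusters together contribute to component $i$ the amount
$$\epsilon(-\rho)^{4i+4-\ell_{k+1}}\vartheta,\qquad\vartheta\in[\tfrac12,2].\tag{12}$$

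*Step 1: lags are eventually good.* Call a lag *good* if it equals $21m$ with $m$ good. Suppose that $\ell_k=21m+o$ is not good. We claim that the earlier clusters contribute at most $-\epsilon\theta\omega^m/4$ to some component.

- Suppose $o\ne0$ or $m\equiv0,1$. One of the five integers $\ell_k+4h$, $|h|\le2$, has offset at least $9$ or lies in a block $\equiv0,1$, and there $\Gamma\le-\omega^m/2$. This value enters some component through a pulse of cluster $k-1$. All earlier inputs involve blocks $\ge m-1$. By (3) and Lemma 2, that component receives at most $\epsilon(-\omega^m/3+16\theta\omega^{m-1}+O(\nu\omega^m))$.
- Otherwise $\beta_0(m)=-\omega^m$. Cluster $k-1$ contributes at most $\epsilon\theta\omega^m(-\frac34+O(\nu))$ to component $0$. Older clusters involve blocks $\ge m+1$ and contribute at most $16\epsilon\theta\omega^{m+1}+O(\nu\epsilon\omega^m)$.

This proves the claim. Since $\mu^{T_k}=o(\mu^{\ell_k})$, the amount (12) must be at least $\epsilon\theta\omega\mu^{\ell_k}/8$. In particular, $\ell_{k+1}$ is even, so it is not good. Moreover $\ell_{k+1}<\ell_k$, because $2\rho^{12-\ell}<\theta\omega\mu^\ell/8$ for all $\ell\ge25$. This descent cannot continue forever, so all late lags are good.

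After moving the time origin, we can therefore write
$$\ell_k=21\,(2Qv_k+4^{a_k}+1),\qquad v_k\in\tfrac12\mathbb N,\quad v_k\ge\underline v.\tag{13}$$

*Step 2: the two remaining inequalities.* All lags are odd, so (12) is negative. By Lemma 2, the times in $\mathcal P+1$ contribute at most $0$. Let $M_j=(T_k-T_{k-j})/21$, and call $\beta(M_j)$ the term of *depth* $j$.

The pulses of cluster $k-j$ contribute negatively if $M_j\equiv0,1$. Otherwise they contribute $\epsilon\theta\Omega^{\underline v}\beta(M_j)$ to components $1$ and $2$, with each entry multiplied by $1+O(\epsilon)$. For $j\le3$, the integer $M_j$ equals $2QX_j$ plus the code of $a_{k-j+1},\dots,a_k$.

Let $j^*\in\{2,3\}$ be the first depth whose term is slow or default, and let $S$ be the size of that term. Then $S\ge100^{-J}\Omega^{X_{j^*}}$. Since all $v_k\ge\underline v$, the deeper terms sum to at most $5\Omega^{X_{j^*}+1}$. Also $\mu^{T_k}=o(S)$. We conclude:

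> **(★)** The terms of depths $1,\dots,j^*$, with entries multiplied by factors $1+O(\epsilon)$, have a sum whose two entries are at least $-S/100$.

Every term has a nonpositive entry. Hence (★) fails if the term of depth $j^*$ is default and at most one nonzero term precedes it.

*Step 3: decoding.* By the last observation, the term of depth $2$ is never default. So $a_{k-1}$ and $a_k$ are joined by an edge in some direction, and their levels differ by $\pm1$.

Suppose that $a_k$ is a test. Each nonzero term in (★) is then a power of $100$ times a vector with entries at most $2$, one of which is at most $-1$. Thus (★) fails unless two terms share the largest size. These two terms have the same owner $a$, so they are its fast and slow terms. Equality of their sizes means $X_{j_a}=r_aX_{i_a}+c_a$. Since $-(2,-1)+(-1,2)=(-3,3)$, the sign of the fast term must be positive, so $X_{i_a}\in\mathbb N$.

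We check that $a=a_k$. This is clear if $i_a=1$. If $i_a=2$ and $a=a_{k-1}$, the paths of lengths two and three ending at $a$ force the levels of $a_{k-2}$ and $a_{k-1}$ to differ by $2$, which is impossible. So $a=a_k$. Moreover, $a_{k-1}$ lies on a path of length at most three ending at $a_k$. Comparing levels gives $a_{k-1}\to a_k$.

Suppose now that $a_k$ is a guess or a query, and that $a_k\to a_{k-1}$. Then $a_{k-1}$ is a test of type $(1,3)$, so $a_{k-2}\to a_{k-1}$ by the previous case. The term of depth $2$ is zero. The term of depth $3$ is default, because $a_k$ and $a_{k-2}$ have the same level. This contradicts (★). Hence $a_{k-1}\to a_k$ again.

For a query, the terms in (★) are then $F\,(2,-1)$ and $S\,(-1,2)$, where $F/S=(-1)^{2X_1}\Omega^{rX_1-X_2}$. By (★), $\frac13\le F/S\le3$. Thus $X_1\in\mathbb N$ and $|X_2-rX_1|\le\ln3/\ln(1/\Omega)\le1/100$.

So a tail of $(a_k,v_k)$ is a run. ∎

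### C. From runs to solutions

**Proposition 3.** *If the lag program has a regular run, then some solution of (5) switches infinitely often.*

*Proof.* Discard an initial segment of the run so that $v_k\ge\underline v$. Define $T_0=0$, the lags by (13), and $\mathcal P$ as in Lemma 4.

Convolution with $N$ acts on $\ell^\infty(\mathcal P)$ as $I+O(\epsilon)$. Hence there is a sequence $u$ supported on $\mathcal P$ such that $N*u=1$ and $u=1+O(\epsilon)$ there. Put $d=1-N*u$. Then $d=0$ on $\mathcal P$, and $d=1+O(\epsilon)$ outside $\mathcal P\cup(\mathcal P+1)$.

On $\mathcal P+1$, formula (9) holds with no remainder. We show that its right-hand side is positive at $T_k$ for large $k$. Let $a=a_k$.

- Cluster $k-1$ contributes at least $\epsilon\theta\omega\mu^{\ell_k}/2$ to component $0$. Older clusters contribute $O(\mu^{\ell_k+\ell_{k-1}})$.
- Consider components $1$ and $2$, and the depths at most $j_a$. For a test or a query, the nonzero terms are the fast and slow terms of $a$. The fast term has positive sign, and the sizes are equal or have ratio tending to $1$. Their sum is positive because $(2,-1)+(-1,2)=(1,1)$. For a guess, the terms are $\Omega^{X_1}(1,0)$ and $\tau_a\Omega^{X_2}(-1,2)$, whose sum is again positive. In all cases, both components receive at least a fixed positive multiple of $\mu^{T_k-T_{k-j_a}}$. Older clusters contribute a vanishing fraction of this, since $\ell_k\to\infty$.
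- Later clusters contribute $O(\rho^{-\ell_{k+1}})$. Regularity gives $T_k-T_{k-3}\le3C_0^3\ell_{k+1}$ for large $k$, and $\rho\ge\mu^{-4C_0^3}$. So this contribution is $o(\mu^{T_k-T_{k-3}})$.

Thus $d_t\ge0$ for all large $t$. Take $z=1$, define $\chi$ and $\xi$ by (6), and drive the filters by $u$ from the zero state. The linear equations in (5) hold, and $y=u-d$. Hence $u_t=\max\{0,y_t\}$ for all large $t$. Starting at such a time gives a solution with infinitely many switches. ∎

### D. Proof of Theorem 1

By Lemma 1 and Propositions 2 and 3, system (5) is finitely switching if and only if $\mathcal T_e\cap\mathcal U$ is well-founded.

Its dimension $n^\star$ depends only on the fixed graph and on $\underline v$. A rational scaling, independent of $r$, makes it admissible. Larger dimensions are obtained by adding uncoupled states with dynamics $x^+=x/2$.

For item 1, take $e=0$. The parameter $r$ enters the matrices only through the entry $\kappa=-\omega^{Qr}$ of the query filter. Indeed, the first $P$ values of its impulse response correspond to $X=0$, and $G^{\rm c}$ does not depend on $r$. As $r$ ranges over $[4/3,3/2]$, we obtain a segment with rational endpoints. The map $\mathcal U\mapsto\kappa$ is continuous, and it reduces well-foundedness to finite switching. Hardness follows from (F1).

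For item 2, let $\mathcal U$ contain all sequences. The matrices are then rational and computable from $e$, and hardness follows from (F2).

Finally, finite switching says that for every real $x_0$ there is a time after which $y_t$ is always nonnegative or always nonpositive. This is a coanalytic condition on the matrices, and a $\Pi^1_1$ condition for rational data. ∎

## VII. Conclusion

Finite switching is strictly weaker than bounded switching, already for two cones in dimension three. In a fixed large dimension, it can express the well-foundedness of an arbitrary tree. A complete test for two-cone CLS must therefore target a stronger property, such as the uniform bound of [1], or be restricted to a subclass.

Our dimension $n^\star$ is very large, and the construction relies on exact cancellations and on an uncontrollable mode. We have not determined the smallest dimension for which Theorem 1 holds, nor whether it holds for controllable pairs $(A,B)$.

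## Appendix

### A. Proof of Lemma 1

*Available instructions.* The following updates are tests, where $\gamma>0$ and $c$ are rational and $h\in\{0,1\}$.

| | update | as a test |
|---|---|---|
| (M) | $v_k=\gamma v_{k-1}+c$ | $X_2=(1+1/\gamma)X_1-c/\gamma$ |
| (A) | $v_k=v_{k-1}+v_{k-2}$ | $X_3=2X_1$ |
| (L$_h$) | $v_k=2v_{k-2}-v_{k-1}+h$ | $X_3=\frac32X_2-\frac h2$ |
| (E) | $v_k=v_{k-2}-v_{k-1}$ | $X_3=2X_2$ |

An instruction (M) requires its output to be an integer. Levels are added at the end by taking four copies of the graph.

*Counters.* Let $p_0=7$, $p_1=4$, $p_2=13$, and let $p_3,p_4,\dots$ be further distinct primes congruent to $1$ modulo $3$. A positive integer $v=\bar v\prod_ip_i^{Z_i}$, where no $p_i$ divides $\bar v$, represents finitely many counters $Z_i$.

Increment and decrement are $v\mapsto p_iv$ and $v\mapsto v/p_i$. A zero test branches over $h\in\{1,\dots,p_i-1\}$ and applies $v\mapsto(v-h)/p_i$, followed by its inverse. These operations use only (M) and preserve $\bar v$.

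*Unbounded increment.* Apply $v\mapsto(2v+1)/3$, then a guess $g$, then (A), then (L$_1$) any number of times, then (E), and finally the map $v'\mapsto3v'+1$.

Let $\Delta_k=v_k-v_{k-1}$. After (A), we have $3\Delta_k-1=2v$, and each (L$_1$) multiplies $3\Delta_k-1$ by $-2$. The output $-\Delta_k$ of (E) must be positive, so the number of iterations is odd, say $2h-1$. The final value is then $4^hv$.

Conversely, if $v\equiv1\pmod3$, every $h\ge1$ is achieved by choosing $g=2\cdot4^hv$. All values from the guess until just before (E) are then integers in $[4^hv,3\cdot4^hv]$.

No run stays in the loop (L$_1$) forever, wherever it starts. Indeed, $3\Delta_k-1\ne0$ because $\Delta_k\in\frac12\mathbb Z$, so $|\Delta_k|$ grows exponentially. Yet $|\Delta_k|\le v_k+2v_{k-1}$, and the right-hand side increases by exactly one per iteration.

*Membership in $\mathcal U$.* Put
$$\alpha=2+\sum_{\sigma\notin\mathcal U}7^{-\sigma^2-1}\in[2,3],\qquad r=1+1/\alpha.$$
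From $v$, apply a query with output $g$, then (A), (L$_0$), (E), and a halving. The successive values are $g$, $g+v$, $g-v$, $2v$, $v$. The query requires $g\in\mathbb N$ and $|v-g/\alpha|\le1/100$.

If $v=\bar v\,7^{\sigma^2}$, then
$$\alpha v\equiv\tfrac{\bar v}{7}\,[\sigma\notin\mathcal U]+O(\bar v\,7^{-2\sigma})\pmod 1.$$
Fix $\bar v$, which is not divisible by $7$. For large $\sigma$, the query can be passed if and only if $\sigma\in\mathcal U$. In that case, taking for $g$ the integer nearest to $\alpha v$ gives $X_2-rX_1\to0$ as $\sigma\to\infty$.

*The program.* Repeat the following round forever.

1. Add an arbitrary $h\ge1$ to $Z_1$.
2. Add $e$ to $Z_2$ by the single instruction $v\mapsto13^ev$.
3. Clear the auxiliary counters. Let $\sigma$ be the sequence $\lfloor\sqrt{Z_0}\rfloor$ extended by the entry $Z_1-1$. Block unless $\sigma\in\mathcal T_{Z_2}$. Otherwise set $Z_0=\sigma^2$ and clear all other counters.
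4. Perform the membership test for $\mathcal U$.

Step 3 is primitive recursive, so it can be compiled from a LOOP program [14]. Each loop decrements a counter that its body does not modify. By induction on nesting, step 3 therefore ends or blocks from every intermediate configuration. Item 1 of the lemma is now clear.

Any run thus completes infinitely many rounds, eventually with a constant $\bar v$. From the second complete round on, $Z_2=e$ in step 3. The successive sequences $\sigma$ extend one another, so their codes tend to infinity. They belong to $\mathcal T_e$, and eventually to $\mathcal U$. This proves item 2.

For item 3, follow an infinite branch of $\mathcal T_e\cap\mathcal U$, starting at a sufficiently late node with $\bar v=1$, and make the choices described above. A configuration of the counter machine determines the value of $Z_0$ at the start of the next round. These values are distinct, so each configuration occurs finitely often. It follows that $v_k\to\infty$. Inspection of the operations gives $v_{k+1}\ge v_k/C_0$ for large $k$, with $C_0=2\max_ip_i$. The run is regular. ∎

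### B. The case $z=0$ in Lemma 3

Suppose that a solution with $z=0$ switches infinitely often. We already know that it is bounded and satisfies (6), (8) and (10). Let
$$\bar u_t=\sup_{s\ge t}u_s,\qquad V_t=\sum_{s<t}\mu^{-s}u_s .$$
We call $\mu^{-s}u_s$ the *weight* of time $s$.

*Case 1: $V_t$ is bounded.* Then $u_t=o(\mu^t)$, and so $\chi_t,\xi_t,w^a_t,w^{\rm c}_t,w^0_t$ are all $o(\mu^t)$.

Call a residue class modulo $P$ *active* if $u_t>0$ infinitely often in it. When $u_t>0$, we have $\varphi_t=\chi_t-u_t$, so $w^{\rm s}_t=o(\mu^t)$ along these times. By (4) and $G^{\rm s}>0$, the sequence $\mu^{-t}w^{\rm s}_t$ is nondecreasing along each class. Hence $w^{\rm s}\le0$ on active classes. There, (10) gives
$$u_t+w^0_t\le\psi_t:=\epsilon G_0\xi_t+w^{\rm c}_t+\sum_aw^a_t.\tag{14}$$

Let $\mathsf q$ be the forward shift, and set $\Pi=(\mathsf q^L+\nu)\prod_a(\mathsf q^P+\omega^{Qr_a})$. This is a polynomial in $\mathsf q^P$ with nonnegative coefficients. Its constant term is at least a fixed positive multiple of $\nu$. By (4) and (6),
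$$(\Pi\psi)_t=O(\epsilon\bar u_t),\qquad (\mathsf q^P+\nu^3)w^0\ge0.$$
Applying $(\mathsf q^P+\nu^3)\Pi$ to (14) and dividing by the constant term of $\Pi$ yields
$$u_{t+P}+\nu^3u_t\le O(\nu)\,Y_t,\qquad Y_t:=\bar u_{t+P}+\nu^3\bar u_t .$$
This holds trivially on inactive classes, so it holds for all large $t$. Since $Y$ is nonincreasing, taking suprema gives $Y_t\le O(\nu)Y_t$. Thus $u$ vanishes eventually, a contradiction.

*Case 2: $V_t\to\infty$.* Put $W_t=\mu^tV_t$, so that $W_{t+1}=\mu(W_t+u_t)$. All times below are large, so $|f_t|\le\nu\epsilon W_t$.

For $s\ge t$, equation (8) gives $u_s=O(\epsilon)(W_s+\bar u_s)$, while $W_s\le W_t+\bar u_t/(1-\mu)$. Hence $\bar u_t=O(\epsilon W_t)$. It follows that $\mu W_t\le W_{t+1}\le W_t$, and that every time $s\le t$ has weight $O(\epsilon V_t)$. Since $\sum_{k\ge1}|G_k-G^{\rm s}_k|\mu^{-k}=O(1)$, equation (8) becomes
$$|y_t|+u_{t-1}=\epsilon\big(H_t+O(\nu W_t)\big),\qquad H_t=\sum_{k\ge1}G^{\rm s}_ku_{t-k}.\tag{15}$$

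Let $c_1=\omega/2$ and $c_2=2/\omega$, so that $4P^2c_2\theta<c_1\mu^P$. For $k\ge1$, we have $G^{\rm s}_k\ge c_1\mu^k$ and $G^{\rm s}_{k+1}-G^{\rm s}_k\le c_2\theta\mu^k$. The latter difference is at most $-c_1\mu^k$ when $k\equiv0,1\pmod P$.

Let $\pi_t$ be the fraction of $V_t$ carried by the times congruent to $t$ or $t-1$ modulo $P$. Call $t$ *heavy* if $\pi_t\ge1/(4P)$, and *light* otherwise. When $u_t>0$, taking differences in (15) gives
$$|y_{t+1}|-u_{t-1}\le\epsilon W_t\,(2c_2\theta-c_1\pi_t).$$

Consider a maximal interval on which $u>0$, starting at $t_0$. If it contains $t_0+2j$ with $2j<P$, summing this inequality over $t_0,t_0+2,\dots,t_0+2j$ gives
$$0\le|y_{t_0+2j+1}|\le\epsilon W_{t_0}\big(Pc_2\theta-c_1\mu^P\pi_{t_0+2j}\big).\tag{16}$$
So $t_0+2j$ is light.

On the other hand, some class modulo $P$ carries at least $V_{t_0}/P$. Since $P$ is even, one of $t_0,t_0+2,\dots,t_0+P-2$ lies in that class or the next one, and is therefore heavy. The interval thus has length less than $P$.

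By (16), the times of the interval at odd distance from $t_0$ have total weight at most $\epsilon c_1V_{t_0}/4$. By (15), the light time $t_0$ has weight at least $\epsilon c_1V_{t_0}/2$. Hence $V_t$ is at most twice the weight of the light times before $t$, plus a constant.

Finally, consider the last light time before $t$ in a given class. The weight of that class up to and including this time is at most $(\frac1{4P}+O(\epsilon))V_t$. Summing over the $P$ classes gives
$$V_t\le\big(\tfrac12+O(\epsilon)\big)V_t+O_x(1),$$
which contradicts $V_t\to\infty$. ∎

## References

[1] J. Daafouz, J. Lohéac, C. Morărescu and R. Postoyan, "Discrete-time conewise linear systems with finitely many switches," arXiv:2406.12530, 2024.

[2] M. K. Camlibel, J.-S. Pang and J. Shen, "Conewise linear systems: non-Zenoness and observability," *SIAM J. Control Optim.*, vol. 45, 2006.

[3] V. D. Blondel and J. N. Tsitsiklis, "Complexity of stability and controllability of elementary hybrid systems," *Automatica*, vol. 35, 1999.

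[4] V. D. Blondel, O. Bournez, P. Koiran and J. N. Tsitsiklis, "The stability of saturated linear dynamical systems is undecidable," *J. Comput. Syst. Sci.*, vol. 62, 2001.

[5] A. M. Ben-Amram, "Mortality of iterated piecewise affine functions over the integers: decidability and complexity," in *Proc. STACS*, 2013.

[6] M. Moosbrugger, "Positivity is undecidable for polynomial maps," arXiv:2612.22225, 2026.

[7] R. Magen, N. Joshi and G. Vardi, "The surprising expressivity of a single neuron with autoregressive chain-of-thought," arXiv:2610.17283, 2026.

[8] S. Jackson, B. Mance and S. Roth, "A non-Borel special alpha-limit set in the square," arXiv:2011.05509, 2020.

[9] N. K. Gavrilov and L. P. Shilnikov, "On three-dimensional dynamical systems close to systems with a structurally unstable homoclinic curve. I," *Math. USSR-Sb.*, vol. 17, 1972.

[10] D. J. W. Simpson, "Unfolding homoclinic connections formed by corner intersections in piecewise-smooth maps," arXiv:1603.04932, 2016.

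[11] D. Harel, "Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness," *J. ACM*, vol. 33, 1986.

[12] R. Alur and D. L. Dill, "A theory of timed automata," *Theor. Comput. Sci.*, vol. 126, 1994.

[13] J. H. Conway, "Unpredictable iterations," in *Proc. Number Theory Conf.*, Boulder, 1972.

[14] A. R. Meyer and D. M. Ritchie, "The complexity of loop programs," in *Proc. ACM National Conf.*, 1967.

[15] H. Rogers, *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[16] A. S. Kechris, *Classical Descriptive Set Theory*. Springer, 1995.
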